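# INSTANCE-DEPENDENT COMPLEMENTARY MULTI-LABEL LEARNING WITH AN UNKNOWN REPRESENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In instance-dependent complementary multi-label learning (CMLL), the probability of observing a complementary label is the product of an irrelevance probability and a selection probability. Existing double-logistic theory separates these factors only when the features driving them are known, or are supplied by a backbone assumed to converge to a correct representation. In this paper, we remove that requirement. We let $K$ labels share $r$ hidden features, which are unknown measurable functions of the instance. Under an explicit independence condition on the true slopes, we determine exactly which sets of labels can be misidentified by a model of any given width. For almost every choice of weights, both factors are identified if and only if $K\ge r+1$. We then convert any consistent estimate of the observed label probabilities into consistent estimates of both factors. For Hölder-smooth representations and $K\ge r+3$, the resulting classifier attains the minimax excess-risk rate of fully supervised learning.

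## 1 INTRODUCTION

Weakly supervised learning replaces complete annotations with cheaper, partial ones. In CMLL, an annotator reports some of the labels that do not apply to an instance (Gao et al., 2023; 2025). When the choice of reported labels depends on the instance, the label-wise probabilities reveal only the product of two unknown functions, and a structural assumption is needed to separate them.

The double-logistic model takes both functions to be logistic in common features. For known features, Furmańczyk et al. (2023) proved identification up to exchanging the factors, and Tomo et al. (2026) gave the exact condition on open supports. Anonymous (2026) applied the model to CMLL under the name ID-CMLL. Its main result, Theorem 2.9 of that paper, gives identification, consistency and correct orientation on a learned representation. It assumes that a warm-up backbone converges and that the model is exactly correct on the limiting features. Neither property is derived. The second is demanding, because the warm-up is trained before the selection bias has been corrected.

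In this paper, we show that the representation can be identified together with the factors. The reason is specific to multi-label data. One free feature can fit any single label, but changing the factorizations of several labels requires a separate free feature for each. Our contributions are as follows.

- We give an exact formula for the number of hidden features needed to misidentify a given set of labels. The competing weights and representation are unrestricted.
- We derive necessary and sufficient conditions for identification and orientation, and the sharp generic threshold $K\ge r+1$. The fixed-representation setting is the case $r=0$.
- We construct an estimator that selects $r$ from the data, prove a pointwise error bound for it, and obtain minimax rates.

Table 1: Guarantees for the double-logistic model.

| Result | Representation | Covers added free features | Statistical guarantee |
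|---|---|---|---|
| Furmańczyk et al. (2023) | Known | × | Consistency |
| Rejchel et al. (2024) | Known | × | Rate for the observed-label risk |
| Tomo et al. (2026) | Known | × | Population identification |
| Anonymous (2026) | Assumed convergent and correct | × | Consistency of both factors |
| This work | Partly or wholly unknown | ✓ | Minimax rates for the factors |

## 2 Methodology

This section describes the model and the estimator, and then states their guarantees. The proofs are in Appendices B–F.

### 2.1 Problem Setup

An instance $x\in\mathcal X$ has true labels $y\in\{0,1\}^K$ and complementary indicators $\bar y\in\{0,1\}^K$, where $\bar y_j=1$ implies $y_j=0$. We observe $n$ i.i.d. pairs $(x_i,\bar y_i)$. Write $\eta_j(x)=\mathbb P(y_j=1\mid x)$ and $e_j(x)=\mathbb P(\bar y_j=1\mid x,y_j=0)$. Then

$$q_j(x):=\mathbb P(\bar y_j=1\mid x)=(1-\eta_j(x))\,e_j(x).\tag{1}$$

Dependence across labels is unrestricted. Let $R(f)$ be the binary cross-entropy risk of $f:\mathcal X\to[0,1]^K$ on the true labels, summed over $j$. It is minimized by $\eta$. Unmarked norms are Euclidean or Frobenius, and $\sigma$ is the sigmoid.

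### 2.2 Complementary Label Generation with Hidden Features

We split the representation as $z(x)=(v(x),u(x))\in\mathbb R^p\times\mathbb R^r$ and put $d=p+r$. The *available* features $v$ are known or can be estimated, for example by a frozen backbone. The *hidden* features $u$ are unknown. The choice $p=0$ is allowed, and it removes the backbone altogether.

A *head of width* $r$ is a triple $\Theta=(B,W,c)\in\mathbb R^{2K\times p}\times\mathbb R^{2K\times r}\times\mathbb R^{2K}$. Its rows are indexed by $(j,k)$ with $j\le K$ and $k\in\{1,2\}$. It defines

$$a(z;\Theta)=Bv+Wu+c,\qquad Q_j(z;\Theta)=\sigma(a_{j1}(z;\Theta))\,\sigma(a_{j2}(z;\Theta)).\tag{2}$$

The *slopes* are the rows of $[B\ W]$, and $w_{jk}$ denotes a row of $W$. A *model* is a head together with a measurable map $u$. A *swap* $\pi$ exchanges coordinates $(j,1)$ and $(j,2)$ for all $j$ in some set of labels.

**Assumption 2.1** (Shared Representation)**.** There is a model $(\Theta^*,u)$ of width $r$ such that

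$$1-\eta_j(x)=\sigma(a_{j1}(z(x);\Theta^*)),\qquad e_j(x)=\sigma(a_{j2}(z(x);\Theta^*)).$$

The map $z$ is bounded, $\operatorname{rank}W^*=r$, and $Z=z(X)$ has a Lebesgue density. When $r=0$, the density may be replaced by the condition that $\operatorname{supp}Z$ has positive Lebesgue measure.

The rank condition only discards unused features. For orientation, we retain the dominance condition of Anonymous (2026).

**Assumption 2.2** (Dominance)**.** For some $\delta>0$ and all $j$, $\mathbb E[1-\eta_j(X)]\ge\mathbb E[e_j(X)]+\delta$.

For a set $J$ of labels, let $W_{-J}$ be $W$ with the $2|J|$ rows of those labels deleted. Define

$$\operatorname{cost}(J)=|J|+\operatorname{rank}W_{-J}.\tag{3}$$

**Definition 2.3** (Regular Head)**.** Consider the following conditions on a head of width $r$.

- **(C1$_\ell$)** The slopes belonging to any set of at most $\ell+1$ labels are linearly independent over $\mathbb Q$.
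- **(C2)** $\operatorname{cost}(J)\ge r+1$ for every nonempty $J$.
- **(C3)** For every swap $\pi\ne\mathrm{id}$, some $z$ satisfies $\pi a(z;\Theta)-a(z;\Theta)\notin\operatorname{col}W$.

A head of width $r\ge1$ is *regular* if it satisfies (C1$_r$), (C2) and (C3). A head of width $0$ is *regular* if the two slopes of each label are nonzero and distinct.

Condition (C1$_\ell$) holds for almost every head whenever $d\ge1$. It also holds whenever $[B\ W]$ has full row rank, so rational weights are covered for wide representations.

### 2.3 Identifiable Propensity Estimation under an Unknown Representation

Regularity is unchanged by invertible affine changes of $z$ that fix $v$. For estimation, we therefore replace $u$ by orthonormal coordinates of the projection of $a(z;\Theta^*)$ onto $\operatorname{col}W^*$. The true head then belongs to $\mathcal T_r$, where

$$\mathcal T_\ell=\{\Theta:\ W^\top W=I_\ell,\ W^\top B=0,\ W^\top c=0,\ \|B\|\le M,\ \|c\|\le M\}.$$

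Here $M$ is a fixed bound, chosen so that $z$ also takes values in $\mathcal Z=\{\|v\|\le M-1,\ \|u\|\le M-1\}$.

We start from any pilot estimates $\hat v$ and $\hat q$, with $\|\hat v\|\le M$ and $\hat q\in[0,1]^K$. They may depend on the sample. Estimating $q$ is an ordinary regression problem. Define the residual

$$\rho(v,q;\Theta)=\min_{\|u\|\le M}\|q-Q(v,u;\Theta)\|,\tag{4}$$

and select the width and the head by

$$(\hat r,\hat\Theta)\in\operatorname*{arg\,min}_{0\le\ell<K,\ \Theta\in\mathcal T_\ell}\ \frac1n\sum_{i=1}^n\rho(\hat v(x_i),\hat q(x_i);\Theta)+\tau_n\ell.\tag{5}$$

Let $\hat u(x)$ attain $\rho(\hat v(x),\hat q(x);\hat\Theta)$, with all minimizers chosen measurably. The fitted factors of label $j$ are $\sigma(a_{jk}(\hat v(x),\hat u(x);\hat\Theta))$ for $k=1,2$. As in ID-CMLL, the one with the larger sample mean is declared to be $1-\hat\eta_j$, and the other is $\hat e_j$.

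### 2.4 Theoretical Guarantees

Call a label *misidentified* at a point if two models assign it different unordered pairs of factors there.

**Theorem 2.4** (Exact Cost of Ambiguity)**.** *Let $\Theta$ be a head of width $r$, let the cost be computed from $\Theta$, and let $\ell\ge0$.*

*(a) Suppose $\Theta$ satisfies (C1$_\ell$). For every head $\Theta'$ of width $\ell$, there is a Lebesgue-null set $\mathcal N\subset\mathbb R^d$ with the following property. If $z=(v,u)\notin\mathcal N$ and $Q(v,u';\Theta')=Q(z;\Theta)$, then the set $J$ of labels misidentified at $(z,u')$ satisfies*

$$|J|+\operatorname{rank}W_{-J}\le\ell.\tag{6}$$

*(b) Conversely, let $(\Theta,u)$ be a model with $z$ bounded, and let $J$ satisfy Eq. (6). Some model of width $\ell$ has the same products at every $x$ and misidentifies exactly $J$ at every $x$. It satisfies Assumption 2.2 if the original model does.*

For almost every head, the theorem describes all widths. No model of width $\ell<\min\{r,K\}$ fits. If $r\le\ell<K$, an exact fit misidentifies at most $\ell-r$ labels at almost every point, and this number is attained. If $\ell\ge K$, it can misidentify all labels.

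Say that $(\eta,e)$ is *identified* if every model of width at most $r$ that reproduces $q$ almost surely and satisfies Assumption 2.2 also reproduces $(\eta,e)$ almost surely.

**Theorem 2.5** (Identification and Orientation)**.** *Let Assumptions 2.1 and 2.2 hold with $r\ge1$.*

*(a) If $\Theta^*$ satisfies (C1$_r$), then $(\eta,e)$ is identified if and only if (C2) and (C3) hold. In that case $r$ is the smallest width that reproduces $q$, and $z$ is determined almost surely up to an invertible affine map fixing $v$.*

*(b) If $K\ge r+1$, almost every head is regular. If $K\le r$, then $(\eta,e)$ is not identified, whatever the head.*

We next turn to estimation. Put

$$\Delta(x)=\|\hat v(x)-v(x)\|+\|\hat q(x)-q(x)\|,\qquad \Delta_n=\frac1n\sum_{i=1}^n\Delta(x_i),$$

$$\operatorname{Err}(x)=\max_j\big(|\hat\eta_j(x)-\eta_j(x)|+|\hat e_j(x)-e_j(x)|\big).$$

For $\Theta\in\mathcal T_r$, let $\operatorname{dist}(\Theta)$ be the minimum of $\|(\pi B,\pi WA,\pi c)-\Theta^*\|$ over swaps $\pi$ and orthogonal matrices $A$. Define the condition number

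$$\kappa(z)=1+\sup_{0<\|u'-u\|\le2M}\frac{\|u'-u\|}{\|Q(v,u';\Theta^*)-Q(v,u;\Theta^*)\|},\tag{7}$$

with $\kappa=1$ when $r=0$.

**Theorem 2.6** (Consistent Orientation and Error Bound)**.** *Let Assumptions 2.1 and 2.2 hold with $\Theta^*$ regular. Suppose $0<\tau_n\to0$ and $\Delta_n=o_p(\tau_n)$. Then $\kappa(Z)<\infty$ almost surely. There is a constant $C$ such that, with probability tending to one, $\hat r=r$, $\operatorname{dist}(\hat\Theta)\le C\Delta_n$, and*

$$\operatorname{Err}(x)\le C\,\kappa(z(x))\,\big(\Delta(x)+\Delta_n\big)\quad\text{for all }x.\tag{8}$$

*If $r$ is known and Eq. (5) is restricted to $\ell=r$, it suffices that $\Delta_n=o_p(1)$.*

The hypotheses of Theorem 2.9 of Anonymous (2026) give a regular head with $r=0$. Any uniformly consistent pilot then yields the parameter consistency and uniform consistency asserted there, now with a rate.

For $r\ge1$, the representation needs no smoothness. Suppose $v$ and $r$ are known and $\mathcal X$ is Euclidean. A nearest-neighbor pilot fitted on an independent sample has $\mathbb E\Delta(X)\to0$ (Stone, 1977). Truncating $\kappa$ in Eq. (8) gives $\int\operatorname{Err}\,dP_X\xrightarrow{p}0$.

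**Proposition 2.7** (Size of the Condition Number)**.** *Let $K>r\ge1$. For almost every head, before or after normalization, $\kappa^\nu$ is locally Lebesgue integrable for every $0<\nu<K-r$. If $K\ge p+2r+1$, then $\kappa$ is locally bounded for almost every head.*

In the second case, a uniformly consistent pilot gives uniformly consistent factors. This is the input required by the propensity-weighted risk of ID-CMLL.

For rates, let $X$ be uniform on $[0,1]^D$, let $v$ be known, and let $K>r\ge1$. Fix a regular head with the integrability property of Proposition 2.7. Let $\mathcal C$ consist of the distributions with this head that satisfy Assumptions 2.1 and 2.2 with fixed $M$ and $\delta$, for which $z$ has $\beta$-Hölder norm at most $L$ and $Z$ has density at most $L$. Put $\epsilon_n=n^{-\beta/(2\beta+D)}$.

**Theorem 2.8** (Minimax Rates)**.** *(a) Use a local polynomial pilot fitted on an independent sample of size $n$, and take $\tau_n=1/\log n$. For every $0<\nu<K-r$, uniformly over $\mathcal C$,*

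$$\|\operatorname{Err}\|_{L^\nu(P_X)}=O_p(\epsilon_n),\qquad R(\hat\eta)-R(\eta)=O_p\big(\epsilon_n^{\min\{\nu,2\}}\big).\tag{9}$$

*For each distribution in $\mathcal C$, also $\operatorname{Err}(x)=O_p(\epsilon_n)$ at almost every $x$.*

*(b) Suppose $\beta\ge1$, $D\ge d$, some $w^*_{j1}\ne0$, and some $z_0$ satisfies $a_{j1}(z_0;\Theta^*)>a_{j2}(z_0;\Theta^*)$ for all $j$. For large $M,L$ and small $\delta$, no estimator has $L^\nu$ error $o_p(\epsilon_n)$, or excess risk $o_p(\epsilon_n^2)$, uniformly over $\mathcal C$. This remains true if the estimator is given $\Theta^*$ and the true labels.*

In particular, for $K\ge r+3$ the excess risk is $O_p(n^{-2\beta/(2\beta+D)})$, which is the supervised minimax rate.

## 3 Conclusion

We showed that a shared representation can be identified together with the irrelevance and selection probabilities once the labels outnumber the hidden features. Equation (6) gives the exact ambiguity at every width, and Eq. (8) transfers regression guarantees to both factors.

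Some limitations remain. The characterization assumes (C1), which cannot simply be omitted: if all labels have identical heads, one free feature misidentifies them all. The density assumption excludes hidden features that are functions of the available ones. We give no efficient algorithm for Eq. (5), and we do not claim that the excess-risk exponent is optimal for $K\in\{r+1,r+2\}$.

## REPRODUCIBILITY STATEMENT

This work is theoretical and reports no experiments. External results are stated where they are used.

## A Related Work

### A.1 Instance-Dependent Selection

Each label in Eq. (1) defines a positive-unlabeled problem in which irrelevance is the positive class. Coudray et al. (2023) give risk bounds for that problem when the propensity is known. Furmańczyk et al. (2023), Rejchel et al. (2024) and Tomo et al. (2026) treat an unknown logistic propensity with observed features. Anonymous (2026) allows estimated features with a correct limit and argues separately for each label. Theorem 2.4(b) shows that a label-by-label argument cannot handle even one hidden feature.

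### A.2 Identifiable Representations and Proof Techniques

Roeder et al. (2021) and Lachapelle et al. (2023) identify representations up to linear maps. In their models, the observed conditional law determines the linear predictors or their differences. Here only $K$ products of $2K$ factors are observed, and recovering the predictors is the main difficulty. Condition (C2) resembles the row-deletion condition of Anderson & Rubin (1956) in linear factor analysis.

Our main external tool is the theorem of Ax (1971). Its use to limit unexpectedly large solution sets of exponential equations follows Zilber (2002) and Kirby (2009). Step 3 of Lemma B.2 amounts to inverting a logarithmic Gauss map, a notion studied by Kapranov (1991). The covering argument in Appendix E is adapted from embedding theory (Sauer et al., 1991; Barański et al., 2020). The lower bound uses the standard construction in Tsybakov (2009).

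## B Proof of Theorem 2.4

We work in the fraction field of the real-analytic functions on an open ball $\Omega\subset\mathbb R^d$. Transcendence degrees are taken over $\mathbb R$.

**Ax's theorem** (Ax, 1971, Theorem 3). If analytic functions $f_1,\dots,f_N$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}\mathbb R(f,\exp f)\ge N+\operatorname{rank}(\partial f_i/\partial z_l),$$

where the rank is computed in the fraction field.

**Lemma B.1.** *For such functions, $\operatorname{trdeg}\mathbb R(z,f,\exp f)\ge N+d$. In particular, if the $f_i$ are affine with $\mathbb Q$-independent slopes, then $z_1,\dots,z_d,\exp f_1,\dots,\exp f_N$ are algebraically independent.*

*Proof.* Adjoin $m$ coordinates of $z$ to $f$ to obtain a basis of the rational span of $(f,z)$ modulo constants. Its Jacobian has rank $d$, so Ax's theorem gives the lower bound $N+m+d$. Removing the $m$ added exponentials lowers the transcendence degree by at most $m$. ∎

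**Lemma B.2.** *Let $\Theta$ satisfy (C1$_\ell$), and let $\psi:\Omega\to\mathbb R^\ell$ be analytic with $Q(v,\psi(z);\Theta')=Q(z;\Theta)$. If the misidentified set equals $J$ throughout $\Omega$, then $\operatorname{cost}(J)\le\ell$.*

*Proof.* Regard $a_{jk}=a_{jk}(z;\Theta)$ and $a'_{jk}=a_{jk}(v,\psi(z);\Theta')$ as functions on $\Omega$. Put $s_{jk}=1/(1+\exp a_{jk})$, and define $s'_{jk}$ likewise. The hypothesis reads

$$(1-s_{j1})(1-s_{j2})=(1-s'_{j1})(1-s'_{j2}).\tag{10}$$

**Step 1: the correct labels constrain $\psi$.** For $j\notin J$, the product $(a_{jk}-a'_{j1})(a_{jk}-a'_{j2})$ vanishes on $\Omega$. By analyticity, one factor vanishes identically. Hence $w_{jk}u$ lies in the real span of $(1,v,\psi)$.

Modulo the span of $(1,v)$, the coordinates of $u$ span a space of dimension $r$, and those of $\psi$ span a space of dimension at most $\ell$. We have just shown that these spaces intersect in dimension at least $\operatorname{rank}W_{-J}$. Therefore

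$$\operatorname{trdeg}\mathbb R(z,\psi)\le d+\ell-\operatorname{rank}W_{-J}.\tag{11}$$

The left side is at least $d$, which settles the case $J=\emptyset$. Otherwise, choose $J_0\subseteq J$ with $|J_0|=\min\{|J|,\ell+1\}$.

**Step 2: an upper bound on a rank.** Choose a basis $f_1,\dots,f_N$, modulo constants, of the rational span of the $a_{jk}$ and $a'_{jk}$ with $j\in J_0$. After dividing the basis by a common denominator, we have

$$a_{jk}=n_{jk}\cdot f+\text{const},\qquad a'_{jk}=n'_{jk}\cdot f+\text{const},\qquad n_{jk},n'_{jk}\in\mathbb Z^N.$$

The $2|J_0|$ vectors $n_{jk}$ are linearly independent by (C1$_\ell$). Put $E_i=\exp f_i$ and $\mathbb F=\mathbb R(E_1,\dots,E_N)$. This field contains $s_{jk}$ and $s'_{jk}$ for $j\in J_0$. Define

$$\chi_j=\sum_{k=1}^2\big(s_{jk}n_{jk}-s'_{jk}n'_{jk}\big)\in\mathbb F^N.$$

Let $\partial$ be an $\mathbb R$-derivation of $\mathbb F$, and let $\xi_\partial=(\partial E_i/E_i)_{i\le N}$. Then $\partial(1-s_{jk})/(1-s_{jk})=s_{jk}\,n_{jk}\cdot\xi_\partial$, and similarly for the primed terms. Logarithmic differentiation of Eq. (10) gives $\chi_j\cdot\xi_\partial=0$.

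The derivations form an $\mathbb F$-vector space of dimension $\operatorname{trdeg}\mathbb F$, and the linear map $\partial\mapsto\xi_\partial$ is injective. Thus $\operatorname{rank}_{\mathbb F}\{\chi_j\}\le N-\operatorname{trdeg}\mathbb F$.

Each $f_i$ belongs to $\mathbb R(z,\psi)$, so Lemma B.1 gives $N+d\le\operatorname{trdeg}\mathbb R(z,\psi)+\operatorname{trdeg}\mathbb F$. Combining these bounds with Eq. (11),

$$\operatorname{rank}_{\mathbb F}\{\chi_j:j\in J_0\}\le\ell-\operatorname{rank}W_{-J}.\tag{12}$$

**Step 3: the vectors $\chi_j$ are independent.** Suppose $\sum_{j\in I}\lambda_j\chi_j=0$, where $\emptyset\ne I\subseteq J_0$ and every $\lambda_j\in\mathbb F$ is nonzero. Let $\zeta\in\mathbb F^{4|I|}$ have coordinates $\zeta_{jk}=\lambda_js_{jk}$ and $\zeta'_{jk}=\lambda_js'_{jk}$. Rescale the relation so that one coordinate equals $1$.

The relation places $\zeta$ in the kernel of the integer matrix with columns $n_{jk}$ and $-n'_{jk}$, for $j\in I$. This matrix has rank at least $2|I|$, so its kernel has a rational basis of at most $2|I|$ vectors. The coordinates of $\zeta$ therefore span a $\mathbb Q$-space of dimension at most $2|I|$. That space contains $1$, and hence

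$$\operatorname{trdeg}\mathbb R(\zeta)\le2|I|-1.\tag{13}$$

On the other hand, expanding Eq. (10) gives

$$s_{j1}+s_{j2}-s'_{j1}-s'_{j2}=s_{j1}s_{j2}-s'_{j1}s'_{j2}.$$

This common value is nonzero for $j\in J$, because two pairs with the same sum and product agree up to order. Consequently,

$$\lambda_j=\frac{\zeta_{j1}\zeta_{j2}-\zeta'_{j1}\zeta'_{j2}}{\zeta_{j1}+\zeta_{j2}-\zeta'_{j1}-\zeta'_{j2}}\in\mathbb R(\zeta).$$

So $\mathbb R(\zeta)$ contains $s_{jk}=\zeta_{jk}/\lambda_j$, and hence $\exp a_{jk}$, for all $j\in I$ and $k\in\{1,2\}$. These $2|I|$ exponentials are algebraically independent by Lemma B.1. This contradicts Eq. (13).

Equation (12) now gives $|J_0|\le\ell-\operatorname{rank}W_{-J}$. In particular $|J_0|\le\ell$, so $J_0=J$. ∎

**Proof of part (a).** Fix $J$ with $\operatorname{cost}(J)>\ell$. Let $\Gamma_J$ consist of the pairs $(z,u')$ at which the products agree and the misidentified set is $J$. This set is defined by analytic equations and inequations. Such a set is a countable union of analytic submanifolds (Bierstone & Milman, 1988, Section 2).

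Suppose its projection to $z$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. It then has an analytic section $z\mapsto(z,\psi(z))$ over a ball, contradicting Lemma B.2. Take $\mathcal N$ to be the union of these finitely many null projections.

**Proof of part (b).** Factor $W_{-J}=\widetilde WA$, where $A$ has $\operatorname{rank}W_{-J}$ rows. Together with $v$, the features $Au(x)$ reproduce both logits of every label outside $J$.

Choose $b>\sup_{x,j}|a_{j1}(z(x))-a_{j2}(z(x))|$. The map $t\mapsto\sigma(t)\sigma(t-b)$ is an increasing bijection from $\mathbb R$ to $(0,1)$. For each $j\in J$, add the feature $t_j(x)$ that it maps to $Q_j(z(x);\Theta)$, and use the logits $(t_j,t_j-b)$.

The product is unchanged. The unordered pair differs from the original one because its gap is $b$. The first factor always exceeds the second, so dominance holds for these labels. The model uses $\operatorname{cost}(J)$ hidden features, and we pad it with zeros to width $\ell$. ∎

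## C Proof of Theorem 2.5

**Lemma C.1.** *Let $\Theta$ be regular of width $r$, and let $\Theta'$ have width $\ell\le r$. Suppose $Q(v,u';\Theta')=Q(z;\Theta)$ has a solution $u'$ for all $z$ in a set of positive Lebesgue measure. Then $\ell=r$, and there are a swap $\pi$ and an invertible affine map $T$ fixing $v$ such that*

$$a(Tz;\Theta')=\pi a(z;\Theta)\quad\text{for all }z.$$

*For almost every $z$, the only solution is $(v,u')=Tz$.*

*Proof.* If $r=0$, analyticity extends the equality to all $z$. Proposition 5.1 of Tomo et al. (2026) states that a product of two affine-logistic functions on an open set determines them up to order, provided their slopes are not both zero. This proves the claim.

Let $r\ge1$. Condition (C2) for a singleton gives $\operatorname{rank}W=r$. By Theorem 2.4(a) and (C2), outside a null set every solution has $J=\emptyset$. Thus $r=\operatorname{cost}(\emptyset)\le\ell$, and $a(v,u';\Theta')=\pi a(z;\Theta)$ for a swap that may depend on the solution. In particular, $z$ belongs to

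$$\mathcal A_\pi=\{z:\pi a(z;\Theta)-B'v-c'\in\operatorname{col}W'\}.$$

Each $\mathcal A_\pi$ is empty or an affine subspace, so one of them equals $\mathbb R^d$. For that swap, varying $u$ gives $\pi\operatorname{col}W\subseteq\operatorname{col}W'$. Equality follows by dimension. Hence $W'$ is injective, and solving for $u'$ defines $T$.

If also $\mathcal A_{\pi'}=\mathbb R^d$, subtraction gives $a(z;\Theta)-\pi\pi'a(z;\Theta)\in\operatorname{col}W$ for all $z$. Condition (C3) forces $\pi'=\pi$. All other sets $\mathcal A_{\pi'}$ are therefore null, which proves uniqueness. ∎

**Sufficiency in part (a).** Suppose a model of width at most $r$ reproduces $q$. Since $Z$ has a density, Lemma C.1 applies. The model has width $r$, and almost surely its representation is $TZ$ and its logits are $\pi a(Z;\Theta^*)$. If both models satisfy Assumption 2.2, then $\pi$ cannot exchange the factors of any label.

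**Necessity in part (a).** If (C2) fails, apply Theorem 2.4(b) with $\ell=r$.

If (C3) fails for $\pi\ne\mathrm{id}$, there is an affine map $\xi$ with $a(v,u+\xi(z);\Theta^*)=\pi a(z;\Theta^*)$. Replace $u(x)$ by $u(x)+\xi(z(x))$ on an event with probability in $(0,\delta/2)$. This preserves $q$ and leaves a positive dominance gap. For a label moved by $\pi$, the two slopes differ by (C1$_r$), so its two factors differ almost surely. The ordered factors thus change with positive probability.

**Part (b).** Let $K\ge r+1$. Condition (C1$_r$) excludes countably many proper linear subspaces. For almost every $W$, $\operatorname{rank}W_{-J}=\min\{r,2K-2|J|\}$. Hence

$$\operatorname{cost}(J)\ge\min\{r+|J|,K\},$$

which gives (C2). For $\pi\ne\mathrm{id}$ and almost every $c$, the vector $\pi c-c$ is nonzero. It lies outside $\operatorname{col}W$ for almost every $W$, since $r<2K$. This gives (C3) at $z=0$.

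If $K\le r$, the set of all labels has cost $K\le r$, and Theorem 2.4(b) applies. ∎

## D Proof of Theorem 2.6

Write $Q^*(z)=Q(z;\Theta^*)$ and $s_{jk}(z)=1-\sigma(a_{jk}(z;\Theta^*))$. Let $S(z)$ be the $K\times2K$ matrix whose row $j$ has entries $s_{j1}(z),s_{j2}(z)$ in positions $(j,1),(j,2)$ and zeros elsewhere. The derivative of $Q^*$ with respect to the logits is $G(z)=\operatorname{diag}(Q^*(z))S(z)$.

### D.1 First-Order Identification

**Lemma D.1.** *Let $\Theta^*$ be regular.*

*(a) $G(z)W^*$ has rank $r$ for almost every $z$.*

*(b) If $\dot a:\mathbb R^d\to\mathbb R^{2K}$ is affine and $G(z)\dot a(z)\in\operatorname{col}(G(z)W^*)$ on a set of positive measure, then $\dot a$ takes all its values in $\operatorname{col}W^*$.*

*Proof.* We may replace $G$ by $S$. If $r=0$, only (b) needs proof. By analyticity, its hypothesis gives

$$(\dot a_{j1}+\dot a_{j2})+\dot a_{j1}\exp a_{j2}+\dot a_{j2}\exp a_{j1}\equiv0.$$

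Exponentials with distinct slopes are linearly independent over the polynomials, so $\dot a=0$.

Let $r\ge1$, and first treat the $s_{jk}$ as indeterminates. For any real matrix $V$ with $2K$ rows,

$$\operatorname{rank}(SV)=\min_J\big(|J|+\operatorname{rank}V_{-J}\big).\tag{14}$$

Indeed, a minor of $SV$ expands into distinct monomials, whose coefficients are minors of $V$ using one row from each label involved. So the left side is the largest number of independent rows of $V$ belonging to distinct labels. The defect form of Rado's theorem (Perfect, 1969) states that this number equals the right side.

For $V=W^*$, the minimum is $r$ by (C2). Some minor of order $r$ is therefore a nonzero polynomial in the $s_{jk}$ of $r$ labels. By Lemma B.1, substituting $s_{jk}(z)$ gives a nonzero analytic function. This proves (a).

For (b), every minor of order $r+1$ of $S(z)[W^*\ \dot a(z)]$ vanishes identically, by analyticity. It is a polynomial in $z$ and the $s_{jk}(z)$ of $r+1$ labels. These functions are algebraically independent by (C1$_r$) and Lemma B.1, so the polynomial is zero. For each fixed $z$, Eq. (14) now provides $J$ with

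$$|J|+\operatorname{rank}[W^*\ \dot a(z)]_{-J}\le r.$$

Condition (C2) forces $J=\emptyset$, and hence $\dot a(z)\in\operatorname{col}W^*$. ∎

**Finiteness of $\kappa$.** For $r\ge1$, define

$$H(z,\omega,t)=\int_0^1D_uQ^*(v,u+\lambda t\omega)\,\omega\,d\lambda,\qquad \gamma(z)=\min_{\|\omega\|=1,\ 0\le t\le2M}\|H(z,\omega,t)\|.\tag{15}$$

For $t>0$, $H$ is the difference quotient of $Q^*$ in direction $\omega$. Thus $\gamma$ is continuous and $\kappa=1+1/\gamma$. For almost every $z$, Lemma D.1(a) excludes a zero of $H$ at $t=0$. Lemma C.1 with $\Theta'=\Theta=\Theta^*$ excludes a zero at $t>0$. Hence $\kappa(Z)<\infty$ almost surely, and $\kappa$ is bounded near every point where it is finite.

### D.2 Stability of the Head

Put $\rho_\Theta(z)=\rho(v,Q^*(z);\Theta)$, and set $\operatorname{dist}(\Theta)=1$ for heads of width less than $r$. On the compact sets considered here, $\rho$ is Lipschitz in all its arguments. Both $\rho$ and $\mathcal T_r$ are invariant under swaps and orthogonal changes of $u$.

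**Lemma D.2.** *Let $\mathcal P$ be a weakly compact family of laws on $\mathcal Z$, each with support of positive Lebesgue measure. There are $c_0,c_1>0$ such that every law $\mu$ on $\mathcal Z$ within 1-Wasserstein distance $c_1$ of $\mathcal P$ satisfies*

$$\int\rho_\Theta\,d\mu\ge c_0\operatorname{dist}(\Theta)\qquad\text{for all }\Theta\in\mathcal T_0\cup\dots\cup\mathcal T_r.\tag{16}$$

*Proof.* Otherwise, compactness provides $\mu_m\to P\in\mathcal P$ and heads $\Theta_m\to\Theta_\infty$ of a common width such that

$$\int\rho_{\Theta_m}\,d\mu_m<\operatorname{dist}(\Theta_m)/m.\tag{17}$$

**The limiting head.** Passing to the limit shows that $\rho_{\Theta_\infty}=0$ on $\operatorname{supp}P$. By Lemma C.1, the width is $r$. After a swap, $\operatorname{col}W_\infty=\operatorname{col}W^*$ and $a(Tz;\Theta_\infty)=a(z;\Theta^*)$. Projecting onto the orthogonal complement of this column space gives $B_\infty=B^*$ and $c_\infty=c^*$. The matrices $W_\infty$ and $W^*$ are orthonormal bases of one space, so $\operatorname{dist}(\Theta_\infty)=0$.

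Replace each $\Theta_m$ by its representative closest to $\Theta^*$. Then $t_m=\|\Theta_m-\Theta^*\|=\operatorname{dist}(\Theta_m)$ is positive and tends to zero. Along a subsequence, $(\Theta_m-\Theta^*)/t_m$ converges to a unit vector $(\dot B,\dot W,\dot c)$. Put $\dot a(z)=\dot Bv+\dot Wu+\dot c$.

**The limiting direction.** We claim that $\dot a$ does not take all its values in $\operatorname{col}W^*$. Otherwise, $(\dot B,\dot W,\dot c)=W^*(A_B,A_W,A_c)$ for some matrices $A_B,A_W,A_c$. Differentiating the constraints defining $\mathcal T_r$ gives $A_B=0$, $A_c=0$ and $A_W+A_W^\top=0$. Optimality of the representative over orthogonal matrices makes $W^{*\top}W_m$ symmetric, so $A_W$ is also symmetric. Thus the unit vector is zero, a contradiction.

**A lower bound on the residual.** By Lemma D.1 and the finiteness of $\kappa$, there is $z_0\in\operatorname{supp}P$ at which $\kappa$ is finite and $G[W^*\ \dot a]$ has rank $r+1$. Choose a relatively open neighborhood $U\subset\mathcal Z$ of $z_0$ on which $\kappa$ is bounded and $G\dot a$ has distance at least $b>0$ from $\operatorname{col}(GW^*)$.

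For $z\in U$, let $u_m$ attain $\rho_{\Theta_m}(z)$. Comparison with $u$ gives $\rho_{\Theta_m}(z)=O(t_m)$. It follows that $\|Q^*(v,u_m)-Q^*(z)\|=O(t_m)$, and Eq. (7) gives $\|u_m-u\|=O(t_m)$. Uniformly on $U$, Taylor expansion yields

$$Q(v,u_m;\Theta_m)-Q^*(z)=G(z)W^*(u_m-u)+t_mG(z)\dot a(z)+o(t_m).$$

Hence $\rho_{\Theta_m}\ge bt_m/2$ on $U$ for large $m$. Since $\liminf\mu_m(U)\ge P(U)>0$, this contradicts Eq. (17). ∎

### D.3 Completion of the Proof

**Width and head.** Let $P_n$ be the empirical law of the $z(x_i)$. Apply Lemma D.2 with $\mathcal P=\{P_Z\}$. With probability tending to one, Eq. (16) holds for $P_n$. Let $\mathcal L_n(\Theta)$ be the average residual in Eq. (5). The Lipschitz property gives the deterministic bound

$$\Big|\mathcal L_n(\Theta)-\int\rho_\Theta\,dP_n\Big|\le C_1\Delta_n$$

for all candidate heads. Regularity implies $r<K$, so $\Theta^*$ is a candidate. Its penalized criterion is at most $C_1\Delta_n+r\tau_n$.

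Wider heads have criterion at least $(r+1)\tau_n$. Narrower heads have criterion at least $c_0-C_1\Delta_n$. Therefore $\hat r=r$ with probability tending to one. Whether $r$ is selected or known, $\mathcal L_n(\hat\Theta)\le\mathcal L_n(\Theta^*)$ then gives $c_0\operatorname{dist}(\hat\Theta)\le2C_1\Delta_n$.

**Unordered factors.** Align $\hat\Theta$ with $\Theta^*$ and transform $\hat u$ accordingly. This does not change the unordered fitted factors. Comparing $\hat u(x)$ with the feasible point $u(x)$ in Eq. (4), and using Lipschitz continuity, gives

$$\|Q^*(v(x),\hat u(x))-Q^*(z(x))\|\le C(\Delta(x)+\Delta_n).$$

By Eq. (7), $\|\hat u(x)-u(x)\|\le C\kappa(z(x))(\Delta(x)+\Delta_n)$. Since $\kappa\ge1$, each aligned factor obeys a bound of the same form.

**Orientation.** Choose $t$ with $\mathbb P(\kappa(Z)>t)<\delta/8$. The sample mean of each aligned factor differs from the sample mean of its target by at most

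$$P_n(\kappa>t)+2Ct\Delta_n.$$

By the law of large numbers, all fitted means are within $\delta/3$ of their population targets with probability tending to one. Assumption 2.2 then makes the sample-mean rule select the aligned order. This proves Eq. (8). ∎

## E Proof of Proposition 2.7

We prove the claims for unnormalized heads and every integer $M$. An invertible affine change of $z$ fixing $v$ changes the radius and the quotient in Eq. (7) by bounded factors, so the claims pass to the normalized head.

Draw the head uniformly from $[-m,m]^{2K(d+1)}$, and restrict $z$ to a bounded set. Constants may depend on these sets and on $M$. Fix $(z,\omega,t)$ in Eq. (15), fix a label $j$, and condition on row $(j,2)$.

Parametrize row $(j,1)$ by $\alpha=a_{j1}(z)$, $b=w_{j1}\omega$, and the remaining orthogonal slope coordinates. This change preserves volume. The new coordinates have bounded joint density and lie in a bounded box, uniformly in $(z,\omega,t)$. With $\alpha$ fixed,

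$$\frac{\partial H_j}{\partial b}=\sigma'(\alpha+tb)\,\sigma(a_{j2}(v,u+t\omega)).$$

This formula also holds at $t=0$, and its right side is bounded away from zero on the box. Hence $\mathbb P(|H_j|\le\varepsilon)\le C\varepsilon$. Rows of different labels are independent, so $\mathbb P(\|H\|\le\varepsilon)\le C\varepsilon^K$.

The function $H$ is uniformly Lipschitz in $(z,\omega,t)$. The set of pairs $(\omega,t)$ has an $\varepsilon$-net of size $O(\varepsilon^{-r})$. For $0<\varepsilon\le1$, a union bound gives

$$\mathbb P(\gamma(z)\le\varepsilon)\le C\varepsilon^{K-r}.$$

Thus $\mathbb E\,\kappa(z)^\nu$ is bounded uniformly in $z$ for $\nu<K-r$. Fubini's theorem gives integrability for almost every head.

Including $z$ in the net increases its size to $O(\varepsilon^{-p-2r})$. Therefore

$$\mathbb P\big(\inf_z\gamma(z)\le\varepsilon\big)\le C\varepsilon^{K-p-2r}.$$

If $K>p+2r$, the infimum is almost surely positive. Taking countably many cubes, bounded sets, radii and exponents completes the proof. ∎

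## F Proof of Theorem 2.8

**Uniformity.** Theorem 2.6 holds uniformly over $\mathcal C$ whenever its pilot condition does. Indeed, the laws on $\mathcal Z$ with density at most $L$ form a weakly compact family, so Lemma D.2 supplies common constants. Empirical laws converge in Wasserstein distance uniformly over laws on $\mathcal Z$, as follows by partitioning it into finitely many small cells. Finally, $\mathbb P(\kappa(Z)>t)\le L\operatorname{Leb}\{z\in\mathcal Z:\kappa(z)>t\}\to0$ uniformly as $t\to\infty$.

**Upper bound.** The functions $q_j=Q_j^*\circ z$ have uniformly bounded $\beta$-Hölder norms. For such binary regression functions and uniform design, Theorem 3.2 of Audibert & Tsybakov (2007) provides a clipped local polynomial estimator with

$$\mathbb P(|\hat q_j(x)-q_j(x)|\ge t)\le C\exp(-c\,t^2/\epsilon_n^2)$$

for all $t>0$ and almost every $x$. Take $\hat v=v$. Then $\mathbb E\Delta(x)^\nu\le C_\nu\epsilon_n^\nu$ for every $\nu>0$. Independence of the pilot sample gives $\mathbb E\Delta_n\le C\epsilon_n=o(\tau_n)$.

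Equation (8) now gives the pointwise claim. For $\nu<K-r$,

$$\mathbb E\int\kappa(z(x))^\nu(\Delta(x)+\Delta_n)^\nu\,dP_X(x)\le C\epsilon_n^\nu L\int_{\mathcal Z}\kappa^\nu\,dz=O(\epsilon_n^\nu),$$

where Jensen's inequality bounds $\mathbb E\Delta_n^\nu$. Markov's inequality gives the first part of Eq. (9).

All true and fitted logits are uniformly bounded. Hence

$$R(\hat\eta)-R(\eta)=\sum_j\int\mathrm{KL}\big(\mathrm{Ber}(\eta_j)\,\|\,\mathrm{Ber}(\hat\eta_j)\big)\,dP_X\le C\int\operatorname{Err}^2\,dP_X.$$

Since $\operatorname{Err}\le2$, the second part follows.

**Lower bound.** Choose a label $j$ and a unit vector $\omega$ with $w^*_{j1}\omega\ne0$. Put $h=1/\lceil n^{1/(2\beta+D)}\rceil$, and divide the cube into $m=h^{-D}$ cells with lower corners $x^{(1)},\dots,x^{(m)}$. Let $\phi_0$ be a nonzero smooth function supported inside the unit cube. For $\theta\in\{0,1\}^m$, define

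$$\phi_\theta(x)=h^\beta\sum_{b=1}^m\theta_b\,\phi_0\Big(\frac{x-x^{(b)}}h\Big),\qquad z_\theta(x)=z_0+\lambda x_{1:d}+\phi_\theta(x)(0,\omega),$$

where $x_{1:d}$ denotes the first $d$ coordinates. The available features do not depend on $\theta$.

For small $\lambda>0$ and small $\phi_0$, all values stay near $z_0$, so Assumption 2.2 holds with a common gap. The Hölder norms are uniformly bounded. Since $\beta\ge1$, we can also ensure $\|\nabla\phi_\theta\|\le\lambda/2$. For fixed remaining coordinates, $x_{1:d}\mapsto z_\theta(x)$ is then injective with Jacobian at least $\lambda^d/2$. Thus $Z$ has density at most $2\lambda^{-d}$, and all these models lie in $\mathcal C$ for suitable constants.

Generate the pairs of true and complementary indicators independently across labels given $x$. The three possible outcomes of each pair have probabilities bounded away from zero. The Kullback–Leibler divergence between any two fully labeled samples of size $n$ is therefore at most

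$$Cnh^{2\beta}\|\phi_0\|_{L^2}^2\le Cm\|\phi_0\|_{L^2}^2.$$

For $m\ge8$, the Varshamov–Gilbert lemma supplies at least $2^{m/8}$ vectors $\theta$ at pairwise Hamming distance at least $m/8$. Their posteriors $\eta_j$ are separated by at least $c\,h^\beta$ in $L^\nu$.

Shrink $\phi_0$ so that the divergences are a small fixed fraction of the logarithm of the number of models. Fano's inequality (Tsybakov, 2009, Theorem 2.5), applied to the metric $\|\cdot\|_{L^\nu}^{\min\{\nu,1\}}$, shows that every estimator has error at least $c'\epsilon_n$ with probability bounded away from zero under some model. Taking $\nu=2$ and applying Pinsker's inequality gives the excess-risk lower bound. ∎
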